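# The Exact Rate Region for Tree Structured Synthesis of Strongly Branching Gaussian Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synthesis, in total variation, of a Gaussian vector observed at the leaves of a latent tree. Each hidden node sends one finite message to its children, and all processing is arbitrary. We determine the rate region, with a strong converse, for trees of any size and depth that satisfy a local condition: at each hidden node, an effective branching number times the squared correlation with any hidden neighbor is at least 7. The region has one constraint for each set $A$ of hidden nodes, namely $\sum_{u\in A}R_u\ge-\frac12\ln\det\operatorname{Cov}(Y_A|X)$. On every tree shape with hidden degrees at least three, the same formula holds on a nonempty open set of correlations. The formula fails when an edge is too strong relative to the information available at its two ends, and the constant 7 cannot be replaced by any constant below 2.

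## I. Introduction

Suppose that processors placed on a tree must produce many independent samples of a Gaussian vector. Each leaf outputs one coordinate, and each internal node stands for a hidden variable. A real-valued hidden variable cannot be passed down the tree with finitely many bits, so it must be replaced by a message. We ask how large these messages have to be.

With one hidden node, this is the problem of Wyner's common information [1]. It is closely tied to channel resolvability and soft covering [2], [3], and its multivariate and Gaussian forms are studied in [4], [5]. Hasan, Wei and Moharrer [6] showed that the center of a Gaussian star is the optimal common variable exactly when no leaf dominates the others.

For several hidden nodes, Moharrer, Wei, Amariucai and Deng [7], [8] proposed a layered scheme that uses the true latent variables and their ambiguous signs. They gave achievable rates and left the converse open. Exact results for related networks include line networks whose outputs form a Markov chain [9] and coordination through shared randomness [10]. We know of no exact region for the problem above on a tree with two or more hidden nodes.

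In this paper we find the region for a large class of trees. We keep the tree architecture of [7], charge each hidden node for its own message, and allow every possible code. The difficulty is that neighboring messages must be dependent, and this dependence has a cost that Wyner's bound at a single node does not see.

**Example 1.** Join two hidden nodes by an edge, give each of them ten leaves, and let every edge have squared correlation $3/4$. By Theorem 2 below, the rate region in nats is
$$R_1,R_2\ge\tfrac12\ln\tfrac{572}{17},\qquad R_1+R_2\ge\tfrac12\ln1144 .$$
Since $(572/17)^2<1144$, either node can work at its individual minimum, but the two cannot do so together.

The converse starts from Ozarow's device for multiple descriptions [11], an artificial observation that makes the optimal variables conditionally independent. In a deep tree a hidden node need not have an observed neighbor, so we use a different observation for each piece of the tree. This produces entropy terms of the wrong sign. The main step is to show that, at each node, the entropy power inequality bounds them by terms of the right sign from the other branches.

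## II. Problem Formulation

### A. The signal model of a latent Gaussian tree

The leaves of a finite tree carry the observed vector $X$, with covariance $\Sigma$. The internal nodes form the set $\mathcal H$ and carry hidden variables $Y_u$. Throughout, $|\mathcal H|\ge2$ and each hidden node has degree at least three.

The variables are jointly Gaussian, centered, of unit variance and Markov on the tree. The edge correlations satisfy $0<|\rho_{uv}|<1$. Changing signs of variables, we may assume $\rho_{uv}>0$. We put $t_{uv}=1/(1-\rho_{uv}^2)$. Logarithms are natural, a prime denotes transposition, and $\mathrm{TC}$ denotes total correlation, the sum of marginal entropies minus the joint entropy.

For a hidden node $u$ and a neighbor $w$, let $X_{uw}$ collect the leaves in the branch of $u$ that contains $w$. Given $Y_u$, this vector has mean $\beta_{uw}Y_u$ and covariance $\Gamma_{uw}$. Define
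$$g_{uw}=\beta_{uw}'\Gamma_{uw}^{-1}\beta_{uw},\qquad s_{uw}=\Gamma_{uw}^{-1}\beta_{uw}/g_{uw},\qquad S_{uw}=s_{uw}'X_{uw}.$$
Thus $S_{uw}$ is the sufficient statistic of the branch, and it equals $Y_u$ plus independent noise of variance $1/g_{uw}$. Pooling all branches except the one through $v$ gives
$$J_{uv}=\sum_{w\ne v}g_{uw},\qquad O_{uv}=\sum_{w\ne v}\frac{g_{uw}}{J_{uv}}S_{uw},$$
where $O_{uv}$ equals $Y_u$ plus independent noise of variance $1/J_{uv}$. For a leaf $w$ we have $g_{uw}=\rho_{uw}^2t_{uw}$. For a hidden neighbor $v$,
$$S_{uv}=\frac{O_{vu}}{\rho_{uv}},\qquad \frac{\rho_{uv}^2}{g_{uv}}=\frac1{t_{uv}}+\frac1{J_{vu}}.\tag{1}$$

The *effective branching number* of $u$ is
$$b_u=\min_w J_{uw}/g_{uw}.$$
It equals $\deg(u)-1$ when all branches are equally informative.

### B. Synthesis formulation

Root the tree at a hidden node. In a code of length $N$, each hidden node $u$ draws a message $M_u\in\{1,\dots,K_u\}$ and sends it to all its children. Each leaf $i$ draws an output $\hat X_i\in\mathbb R^N$. A node may use its parent's message and unlimited private randomness.

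Equivalently, $(M,\hat X)$ is any Markov field on the tree with $K_u$ states at node $u$, so the choice of root is immaterial. Only the law of the output is prescribed. In [7] a whole layer shares a codebook. With arbitrary codes, that convention would make the upper layers unnecessary and return us to Wyner's problem, which is why we treat the nodes separately.

The error of a code is the total variation distance, in $[0,1]$, between the law of $\hat X$ and $P_X^{\otimes N}$. A sequence of codes has rate $R=(R_u)$ if $\limsup\frac1N\ln K_u\le R_u$ for every $u$. The rate region $\mathcal R$ is the closure of the set of rates at which the error can tend to zero.

## III. Main Results

For $A\subseteq\mathcal H$, put
$$f(A)=\sum_{u\in A}h(Y_u)-h(Y_A|X)=-\tfrac12\ln\det\operatorname{Cov}(Y_A|X),$$
and define
$$\mathcal R_G=\Big\{R:\ \sum_{u\in A}R_u\ge f(A)\ \text{ for all nonempty }A\subseteq\mathcal H\Big\}.$$
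The function $f$ is supermodular. Hence each ordering of $\mathcal H$ gives a corner of $\mathcal R_G$, with $R_u=I(Y_u;X,Y_{\text{nodes before }u})$.

**Theorem 1.** *For every tree, $\mathcal R_G\subseteq\mathcal R$.*

The proof, in Appendix A, is a multivariate form of the usual soft covering argument [3]. Our contribution is the converse. We call $\mathcal R_G$ *exact* if the error tends to one for every sequence of codes with a rate outside $\mathcal R_G$. In that case $\mathcal R=\mathcal R_G$.

### A. The case of strongly branching trees

**Theorem 2.** *If $b_u\rho_{uv}^2\ge7$ for every ordered pair $(u,v)$ of adjacent hidden nodes, then $\mathcal R_G$ is exact.*

**Corollary 1.** *Suppose every edge has correlation $\pm\rho$, every hidden node has degree at least $k+1$, and $k\rho^2\ge8$. Then $\mathcal R_G$ is exact.*

Both are proved in Appendix D. The hypothesis resembles the Kesten–Stigum condition $k\rho^2>1$ for reconstruction on trees; see [12] for the Gaussian case. It forces hidden degrees of at least nine, but it needs no symmetry and does not restrict size or depth. We note three consequences for these trees.

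First, the least rate at node $u$ is $I(Y_u;X)$, and these minima are never jointly achievable. The least total rate is
$$f(\mathcal H)=\sum_{u\in\mathcal H}I(Y_u;X)+\sum_{\{u,v\}}I(Y_u;Y_v|X),$$
where the second sum runs over edges between hidden nodes and has positive terms.

Second, suppose all leaves are at the same depth. Let $Y^{(l)}$ be the $l$-th layer above $Y^{(0)}=X$. At a corner that orders the layers from the bottom up, layer $l$ has total rate
$$I(Y^{(l)};Y^{(l-1)})+\mathrm{TC}(Y^{(l)}).$$
The first term is the sum rate of [7, Theorem 1]. The second is the cost of giving each node its own codebook.

Third, the index of a sign codeword is part of $M_u$. Signs can therefore change how a node's rate is divided, but they cannot move the totals outside $\mathcal R_G$.

### B. The case of trees of arbitrary shape

Large degrees are not essential. The next result, proved in Appendix E, covers binary trees in particular.

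**Theorem 3.** *For every tree shape with hidden degrees at least three, there is a nonempty open set of edge correlations on which $\mathcal R_G$ is exact.*

In the sets we construct, sibling branches are nearly equally informative and the edge noise grows rapidly toward the root.

### C. A criterion covering both cases

Given a nonempty $A\subseteq\mathcal H$, cut the tree at every node of $A$, keeping a copy of that node on each incident edge. Call the resulting subtrees *pieces*. For a piece $C$, let $\partial C$ be its nodes in $A$ and let $X_C$ be its observed leaves.

Each $u\in\partial C$ has a unique neighbor $\bar u$ in $C$, which is hidden if $|\partial C|\ge2$. For numbers $a_{uv}$, write $[a]_C=\operatorname{diag}(a_{u\bar u}:u\in\partial C)$. Let $\Lambda_C=\operatorname{Cov}(Y_{\partial C}|X_C)^{-1}$, and let $E_C$ be $\Lambda_C$ with its diagonal set to zero.

**Lemma 1.** *Suppose there are numbers $p_{uv}>q_{uv}>0$ for adjacent hidden $u,v$, and $\mu_{uw}>1$ for hidden $u$ and each neighbor $w$, with the following properties. Below, $v$ ranges over the hidden neighbors of $u$, and $w,z$ in (H2) and (H3) range over all its neighbors.*

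**(H1)** *For every $A$ and every piece with $|\partial C|\ge2$, we have $-[q]_C\preceq E_C\preceq[q]_C$, and*
$$\mu_{u\bar u}-1\ge\frac{t_{z\bar z}}{p_{z\bar z}-q_{z\bar z}}\quad\text{for all distinct }u,z\in\partial C.$$

**(H2)** *At every hidden $u$, all row and column sums of the following array are at most one:*
$$\gamma_{vw}=\frac{(p_{uv}+q_{uv})\,\mu_{uw}\,g_{uw}}{J_{uv}^2}\quad(w\ne v),\qquad\gamma_{vv}=0 .$$

**(H3)** *At every hidden $u$, the numbers*
$$c_w=\frac{g_{uw}}{\mu_{uw}}-g_{uw}^2\sum_{v\ne w}\frac{(\mu_{uv}-1)t_{uv}}{J_{uv}^2}$$
*are positive, and $\sqrt{g_{uw}}\le\sum_{z\ne w}\sqrt{c_z}$ for every $w$.*

*Then $\mathcal R_G$ is exact.*

The proof is in Appendix C. Condition (H1) supplies the artificial observations. Condition (H2) shows that a code gains nothing from non-Gaussian conditional laws. Condition (H3) shows that it gains nothing from changing conditional covariances.

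## IV. Limits of the Gaussian Rate Region

Some hypothesis is necessary. Across a very strong edge, it is cheaper for the two nodes to share part of their messages. The following is proved in Appendix F.

**Theorem 4.** *If $J_{uv}J_{vu}<\rho_{uv}^2t_{uv}^2$ for some adjacent hidden nodes, then $\mathcal R$ contains a point with $R_u+R_v<f(\{u,v\})$. In particular, $\mathcal R\ne\mathcal R_G$.*

To compare this with Theorem 2, take any tree whose hidden degrees all equal $k+1$. Give the edges between hidden nodes a common correlation $\rho$ with $k\rho^2>1$, and put $t=1/(1-\rho^2)$. Choose the leaf edges so that $g_{uw}=t(\rho^2-1/k)$.

By (1), every branch then has this same value of $g$, so $b_u=k$ and $J_{uv}=t(k\rho^2-1)$. The formula is therefore exact if $k\rho^2\ge7$ and false if $k\rho^2<1+\rho$. Taking $k=2$ and $\rho\to1$ shows that no constant below 2 can replace 7 in Theorem 2.

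## V. Conclusion

For strongly branching latent Gaussian trees observed at the leaves, one Gaussian codebook for each true latent variable is optimal among all codes. The rate region is explicit and has a strong converse. The same holds on an open set of correlations for every shape with hidden degrees at least three. We have not determined the best constant in Theorem 2, the region in the regime of Theorem 4, or the region when internal nodes are observed.

## Appendix A: Proof of Theorem 1

Since $\mathcal R$ is closed, we may assume $\sum_{u\in A}R_u\ge f(A)+2\eta$ for some $\eta>0$ and all nonempty $A$. At each $u$, draw $K_u=\lceil e^{NR_u}\rceil$ independent standard Gaussian codewords $y_u(m_u)\in\mathbb R^N$.

Let $\varphi$ denote the densities of $N$ independent copies of $(X,Y)$. Choose the message tuple $m$ with probability proportional to
$$\varphi(y(m))\Big/\prod_u\varphi(y_u(m_u)).$$
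This weight is a product over the edges between hidden nodes, so the messages are Markov on the tree. Each leaf applies its true Gaussian channel to its parent's codeword.

Put $\ell_A(y,x)=\varphi(y_A|x)/\prod_{u\in A}\varphi(y_u)$. The output density is proportional to
$$\psi(x)=\varphi(x)\,\frac1{\prod_uK_u}\sum_m\ell_{\mathcal H}(y(m),x).$$
Let $\mathcal E$ be the set of $(y,x)$ on which $\ell_A\le e^{N(f(A)+\eta)}$ for all nonempty $A$. By the law of large numbers, $\varphi(\mathcal E^c)\to0$.

Fix $x$ and consider the average of $\ell_{\mathcal H}1_{\mathcal E}$ over $m$. Terms whose tuples differ at every node are independent. For two tuples that agree exactly on $A\ne\emptyset$, conditioning on the shared codewords bounds the expected product of their terms by
$$\mathbb E\big[\ell_A^2\,1\{\ell_A\le e^{N(f(A)+\eta)}\}\big]\le e^{N(f(A)+\eta)}.$$
Such pairs form a fraction at most $\prod_{u\in A}K_u^{-1}$ of all pairs. The variance of the average is thus at most $2^{|\mathcal H|}e^{-N\eta}$, and
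$$\mathbb E\int|\psi(x)-\varphi(x)|\,dx\le2\varphi(\mathcal E^c)+2^{|\mathcal H|/2}e^{-N\eta/2}\to0.$$
Normalizing $\psi$ at most doubles this distance, so suitable codebooks exist. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 2.** *Every piece with $|\partial C|\ge2$ satisfies $-[t]_C\preceq E_C\preceq[t]_C$.*

*Proof.* If $C$ is a single edge, the off-diagonal entry is $-\rho t$. Otherwise, the boundary nodes are nonadjacent leaves of the Gaussian tree $C$, and their block in its precision matrix is $[t]_C$. Conditioning on $X_C$ and integrating out the interior gives a Schur complement $\Lambda_C=[t]_C-\Omega$, with $0\preceq\Omega\preceq[t]_C$. Now $E_C=\operatorname{diag}\Omega-\Omega$, and both terms lie between $0$ and $[t]_C$. ∎

The next two lemmas concern sequences indexed by $N$.

**Lemma 3.** *Let $U,V\in\mathbb R^N$ satisfy $\mathbb E|U|^4+\mathbb E|V|^4=O(N^2)$. If $I(U;V|Z)=O(1)$ and $\mathbb E\|\operatorname{Cov}(U|Z)\|_F^2=o(N^2)$, then $\mathbb E\langle U-\mathbb E[U|Z],V\rangle=o(N)$.*

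*Proof.* Let $\zeta$ be this inner product divided by $N$. Under the law that keeps the conditional marginals and makes $U,V$ independent given $Z$, its second moment is
$$N^{-2}\,\mathbb E[V'\operatorname{Cov}(U|Z)V]=o(1)$$
by Cauchy–Schwarz. The true law has bounded relative entropy from that law, so events of vanishing probability under that law also have vanishing true probability. Thus $\zeta\to0$ in probability. As $\zeta$ is bounded in $L^2$, its mean tends to zero. ∎

We use two known identities for the observation $\sqrt\tau\,\xi+G$, with $G$ standard Gaussian and side information $Z$. The derivative in $\tau$ of the mutual information is half the minimum mean-square error (MMSE) [13]. The derivative of the MMSE is minus the expected squared Frobenius norm of the posterior covariance [14]. In particular,
$$\int_0^\infty\mathbb E\|\operatorname{Cov}(\xi\,|\,Z,\sqrt\tau\,\xi+G)\|_F^2\,d\tau\le\mathbb E|\xi|^2.\tag{2}$$

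The following entropy power inequality tolerates a bounded change of measure. Its proof adapts [15].

**Lemma 4.** *Let $\xi_1,\dots,\xi_k\in\mathbb R^N$ have $\mathbb E|\xi_i|^4=O(N^2)$. Suppose the law of $(\xi,Z)$ is at most a constant $c$ times a law under which the $\xi_i$ are independent given $Z$. For a fixed unit vector $a$ and fixed $\sigma>0$,*
$$h\Big(\sum_ia_i\xi_i+\sigma G\,\Big|\,Z\Big)\ge\sum_ia_i^2\,h(\xi_i+\sigma G|Z)-o(N).$$

*Proof.* Put $\zeta_i(\tau)=\sqrt\tau\,\xi_i+G_i$, with independent standard noises. Let $e_{ij}(\tau)$ be the expected inner product of the errors in estimating $\xi_i$ and $\xi_j$ by their conditional means given $(Z,\zeta(\tau))$. All integrals below are over $[0,\tau_0]$, where $\tau_0=\sigma^{-2}$.

Each difference $I(\xi_i;\zeta_i(\tau_0)|Z)-\frac12\int e_{ii}$ is nonnegative, because more observations lower the MMSE. These differences sum to $\mathrm{TC}(\zeta(\tau_0)|Z)\le\ln c$.

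For $i\ne j$ we also have $I(\xi_i;\xi_j|Z,\zeta(\tau))\le\ln c$. By (2), the expected squared norm of the posterior covariance is at most $N^{3/2}$ outside a set of $\tau$ of measure $O(N^{-1/2})$. Outside that set, Lemma 3 gives $e_{ij}=o(N)$ uniformly. On it, $e_{ij}=O(N)$. Hence $\int e_{ij}=o(N)$.

The MMSE of $\sum a_i\xi_i$ given $Z$ and $\sum a_i\zeta_i(\tau)$ is at least $\sum_{i,j}a_ia_je_{ij}(\tau)$. Integrating,
$$I\Big(\sum_ia_i\xi_i;\sum_ia_i\zeta_i(\tau_0)\,\Big|\,Z\Big)\ge\sum_ia_i^2I(\xi_i;\zeta_i(\tau_0)|Z)-o(N).$$
Adding $h(\sigma G)$ to both sides proves the claim. ∎

The last lemma is a block form of the polygon argument in [6], [16].

**Lemma 5.** *Let $B_w\succeq0$ and $\hat c_w=\beta_w'B_w\beta_w>0$. Suppose each $\sqrt{\hat c_w}$ is at most the sum of the others. Then some $\tilde B\succeq0$ has diagonal blocks $B_w$ and satisfies $\beta'\tilde B\beta=0$, where $\beta$ stacks the $\beta_w$.*

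*Proof.* There are unit vectors $n_w\in\mathbb R^2$ with $\sum_w\sqrt{\hat c_w}\,n_w=0$. Put $d_w=B_w\beta_w/\sqrt{\hat c_w}$. The matrix with blocks $\langle n_w,n_z\rangle d_wd_z'$ is positive semidefinite. So is the block diagonal matrix with blocks $B_w-d_wd_w'$, by Cauchy–Schwarz. Both quadratic forms vanish at $\beta$. Take their sum. ∎

## Appendix C: Proof of Lemma 1

Consider codes of rate $R$ whose errors are at most $1-2\eta$ along a subsequence, for some $\eta>0$. Fix a nonempty $A\subseteq\mathcal H$. We show that $\sum_{u\in A}R_u\ge f(A)$.

A *statistic* is a vector $L=FX+G$, where $F$ is a fixed matrix and $G$ is independent centered Gaussian noise. We write $\hat L$ for the result of applying it to each of the $N$ columns of $\hat X$, with independent noises.

### Step 1: Change of measure

We begin in the manner of [17]. Take the minimum of the output law and $P_X^{\otimes N}$, and restrict it to
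$$\{x:\|xx'/N-\Sigma\|\le N^{-1/4}\}.$$
For large $N$ this measure has mass at least $\eta$. Normalize it, and keep the code's conditional law of $M$ given the output. From now on, $(M,\hat X)$ has this new law. It is at most $1/\eta$ times the code's law, and its output marginal is at most $P_X^{\otimes N}/\eta$.

As in [18], we reveal a weak observation $W=\sqrt\tau\,\hat X+G$, with standard noise. Put $Z_u=(M_u,W)$. By (2), we can choose $\tau\le N^{-1/2}$ so that
$$\sum_{u\in\mathcal H}\mathbb E\|\operatorname{Cov}(\hat X|Z_u)\|_F^2=O(N^{3/2}),\tag{3}$$
where $\hat X$ is viewed as one long vector. Also $I(W;\hat X)=O(\sqrt N)$. Three facts follow.

**(F1)** For a statistic with nonsingular covariance, $h(\hat L|W)=Nh(L)+o(N)$. Indeed, the relative entropy of $\hat L$ from $N$ independent copies of $L$ is bounded, and its normalized second moments converge.

**(F2)** Every conditional independence under the code's law holds under the new law up to a conditional mutual information of $\ln(1/\eta)$. Conditioning on $W$ preserves the code's Markov property, since $W$ observes each leaf separately.

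**(F3)** Let $\hat\Gamma_u=\frac1N\mathbb E[\tilde X\tilde X']$, where $\tilde X=\hat X-\mathbb E[\hat X|Z_u]$. By (3), (F2) and Lemma 3, its blocks between different branches of $u$ are $o(1)$. With $\Gamma_u=\bigoplus_w\Gamma_{uw}$, we may therefore write
$$\hat\Gamma_u=\Gamma_u-\Delta_u+o(1),\qquad\Delta_u=\bigoplus_w\Delta_{uw}.$$

### Step 2: One observation for each piece

For a piece with $|\partial C|\ge2$, put $P_C=[p]_C-E_C$. By (H1),
$$[p-q]_C\preceq P_C\preceq[p+q]_C.\tag{4}$$
The row sums in (H2) imply $p_{uv}+q_{uv}\le J_{uv}$. Hence there is an independent Gaussian vector $G_C$ with covariance $P_C^{-1}-[J]_C^{-1}$. Define
$$V_C=(O_{u\bar u})_{u\in\partial C}+G_C,\qquad T_C=(X_C,V_C).$$

The noise $V_C-Y_{\partial C}$ has covariance $P_C^{-1}$ and is independent of $(Y_{\partial C},X_C)$. The precision of $Y_{\partial C}$ given $T_C$ is thus $\Lambda_C+P_C$, which is diagonal. So the boundary variables are independent given $T_C$.

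If $|\partial C|=1$, let $V_C$ be empty and $T_C=X_C$.

### Step 3: Decomposition of the sum rate

Root the tree at $o\in A$, and let $u_C$ be the node of $\partial C$ nearest to $o$. Every node of $A\setminus\{o\}$ lies in $\partial C\setminus\{u_C\}$ for exactly one piece. The chain rule gives
$$H(M_A|W)\le H(M_o|W)+\sum_CH(M_{\partial C}|M_{u_C},W),$$
and therefore
$$\sum_{u\in A}\ln K_u\ge H(M_A|W)+\sum_C\mathrm{TC}(M_{\partial C}|W).$$
We bound these terms by
$$\begin{aligned}
H(M_A|W)&\ge h(\hat X|W)-\sum_Ch(\hat X_C|M_{\partial C},W),\\
\mathrm{TC}(M_{\partial C}|W)&\ge\sum_{u\in\partial C}I(M_u;\hat T_C|W)-I(M_{\partial C};\hat T_C|W).
\end{aligned}$$
The second bound discards $\mathrm{TC}(M_{\partial C}|\hat T_C,W)\ge0$. By (F2),
$$h(\hat T_C|M_{\partial C},W)=h(\hat X_C|M_{\partial C},W)+h(\hat V_C|M_{\partial C},W)-O(1).$$
The terms in $\hat X_C$ cancel, leaving
$$\sum_{u\in A}\ln K_u\ge h(\hat X|W)+\sum_C\Big[(|\partial C|-1)h(\hat T_C|W)-\sum_{u\in\partial C}h(\hat T_C|Z_u)+h(\hat V_C|M_{\partial C},W)\Big]-O(1).\tag{5}$$

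For the true variables, $f(A)=I(Y_A;X)+\sum_C\mathrm{TC}(Y_{\partial C})$, and $\mathrm{TC}(Y_{\partial C}|T_C)=0$ by Step 2. The same calculation is then an identity:
$$f(A)=h(X)+\sum_C\Big[(|\partial C|-1)h(T_C)-\sum_{u\in\partial C}h(T_C|Y_u)+h(V_C|Y_{\partial C})\Big].\tag{6}$$

To compare (5) and (6), let $L=FX+G$ be a statistic with $\Gamma=\operatorname{Cov}(L|Y_u)$ nonsingular. Define its *defect* at $u$ by
$$\delta_u(L)=\frac1N\,\mathbb E\,D\Big(\text{law of }\hat L-\mathbb E[\hat L|Z_u]\text{ given }Z_u\ \Big\|\ \mathcal N(0,\Gamma)^{\otimes N}\Big).$$
Expanding the relative entropy and using (F3),
$$h(L|Y_u)-\tfrac1Nh(\hat L|Z_u)=\delta_u(L)+\tfrac12\operatorname{tr}(F'\Gamma^{-1}F\Delta_u)+o(1).\tag{7}$$

For $V_C$, center each coordinate at its own node by putting $\tilde O_u=\hat O_{u\bar u}-\mathbb E[\hat O_{u\bar u}|Z_u]$. Let $\delta_C$ be $1/N$ times the expected relative entropy of $(\tilde O_u)_u+\hat G_C$, given $(M_{\partial C},W)$, from $\mathcal N(0,P_C^{-1})^{\otimes N}$.

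For $z\ne u$, the vector $\tilde O_z$ is a function of $W$ and of variables in the branch of $u$ through $\bar u$. So (F2) and Lemma 3 give $\mathbb E\langle\tilde O_u,\tilde O_z\rangle=o(N)$. Since $P_C$ has diagonal $[p]_C$,
$$\tfrac1Nh(\hat V_C|M_{\partial C},W)-h(V_C|Y_{\partial C})=-\delta_C-\tfrac12\sum_{u\in\partial C}p_{u\bar u}\sum_{w\ne\bar u}\frac{g_{uw}^2}{J_{u\bar u}^2}\,s_{uw}'\Delta_{uw}s_{uw}+o(1).\tag{8}$$

Combining (F1) with (5)–(8) yields
$$\frac1N\sum_{u\in A}\ln K_u\ge f(A)+\mathcal D+\frac12\sum_{u\in A}\sum_w\operatorname{tr}(B_{uw}\Delta_{uw})-o(1),\tag{9}$$
where
$$\mathcal D=\sum_C\sum_{u\in\partial C}\delta_u(T_C)-\sum_{C:|\partial C|\ge2}\delta_C.$$
The matrices $B_{uw}$ collect the coefficients in (7) and (8), and do not depend on $N$. It remains to show that the two extra terms in (9) are at least $-o(1)$.

### Step 4: The defects

Let $S^*_{uw}$ be $S_{uw}$ plus independent Gaussian noise of variance $(\mu_{uw}-1)/g_{uw}$. We claim that $S^*_{u\bar u}$ can be obtained from $T_C$ by a linear map followed by independent noise. This is immediate if $|\partial C|=1$.

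Otherwise, repeated use of (1) expresses $S_{u\bar u}$ as a linear function of $X_C$ plus $\sum_{z\in\partial C\setminus\{u\}}\alpha_zO_{z\bar z}$. Root the Gaussian tree at $u$. The independent edge innovations $Y_z-\rho_{z\bar z}Y_{\bar z}$ have variances $1/t_{z\bar z}$ and enter $S_{u\bar u}-Y_u$ with coefficients $\alpha_z$. Therefore $\sum_z\alpha_z^2/t_{z\bar z}\le1/g_{u\bar u}$.

Applied to $T_C$, the same linear map gives $S_{u\bar u}+\alpha'G_C$, where $\alpha_u=0$. By (4) and (H1),
$$\operatorname{Var}(\alpha'G_C)\le\sum_z\frac{\alpha_z^2}{p_{z\bar z}-q_{z\bar z}}\le\frac{\mu_{u\bar u}-1}{g_{u\bar u}}.$$
This proves the claim, and data processing gives
$$\delta_u(T_C)\ge\delta_u(S^*_{u\bar u}).\tag{10}$$

Next, let $O^*_{uv}$ be $O_{uv}$ plus independent Gaussian noise, chosen so that $\operatorname{Var}(O^*_{uv}|Y_u)=1/(p_{uv}+q_{uv})$. By (4), $V_C$ is obtained from $(O^*_{u\bar u})_{u\in\partial C}$ by adding further independent noise. By the chain rule and (F2),
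$$h\big((\hat O^*_{u\bar u})_u\,\big|\,M_{\partial C},W\big)\ge\sum_{u\in\partial C}h(\hat O^*_{u\bar u}|Z_u)-O(1).$$
Data processing therefore gives
$$\delta_C\le\sum_{u\in\partial C}\delta_u(O^*_{u\bar u})+o(1).\tag{11}$$

By the row sums in (H2), $O^*_{uv}$ can be realized as $\sum_{w\ne v}(g_{uw}/J_{uv})S^*_{uw}$ plus independent Gaussian noise. The term indexed by $w$ contributes exactly the fraction $\gamma_{vw}$ of $\operatorname{Var}(O^*_{uv}|Y_u)$.

Normalize every summand to unit variance given $Y_u$. Since $\mu_{uw}>1$, each contains independent Gaussian noise of some common variance $\sigma^2>0$. Lemma 4 thus applies with $Z=Z_u$ and squared weights $\gamma_{vw}$, the remaining weight going to the purely Gaussian summand. That summand has zero defect, and the centered second moments add up to within $o(1)$ by (F3). Hence
$$\delta_u(O^*_{uv})\le\sum_{w\ne v}\gamma_{vw}\,\delta_u(S^*_{uw})+o(1).\tag{12}$$

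Every edge at $u\in A$ belongs to exactly one piece. Summing (10)–(12) gives
$$\mathcal D\ge\sum_{u\in A}\sum_w\Big(1-\sum_v\gamma_{vw}\Big)\delta_u(S^*_{uw})-o(1).$$
Defects are nonnegative, so the column sums in (H2) give $\mathcal D\ge-o(1)$.

### Step 5: The covariance terms

Fix $u\in A$ and a piece with $u\in\partial C$. Write $T_C=FX+G$ and $\Gamma=\operatorname{Cov}(T_C|Y_u)$. We examine the diagonal blocks of $F'\Gamma^{-1}F$.

Call the block for the branch through $\bar u$ by the name $\Phi_{\bar u}$. From $\Gamma\succeq F\Gamma_uF'$ we get $F'\Gamma^{-1}F\preceq\Gamma_u^{-1}$. Step 4 gave a vector $a$ with $a'FX=S_{u\bar u}$ and $a'\Gamma a\le\mu_{u\bar u}/g_{u\bar u}$. Since $\Gamma^{-1}\succeq aa'/(a'\Gamma a)$,
$$\frac{g_{u\bar u}}{\mu_{u\bar u}}\,s_{u\bar u}s_{u\bar u}'\preceq\Phi_{\bar u}\preceq\Gamma_{u\bar u}^{-1}.\tag{13}$$

A branch $w\ne\bar u$ enters $T_C$ only if $|\partial C|\ge2$, and then only through coordinate $u$ of $V_C$. Its block is $\omega\,(g_{uw}/J_{u\bar u})^2s_{uw}s_{uw}'$, where $\omega$ is the $(u,u)$ entry of $\operatorname{Cov}(V_C|Y_u,X_C)^{-1}$.

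Given $(Y_u,X_C)$, the precision of the other boundary variables is the corresponding submatrix of $\Lambda_C$. As $\Lambda_C+P_C$ is diagonal, the Woodbury formula gives
$$\lambda_{\bar u}:=p_{u\bar u}-\omega=\sum_{z\in\partial C\setminus\{u\}}\frac{(E_C)_{uz}^2}{(\Lambda_C)_{zz}+p_{z\bar z}}.$$
Lemma 2 implies $\sum_z(E_C)_{uz}^2/t_{z\bar z}\le t_{u\bar u}$. With (H1), this gives
$$0\le\lambda_{\bar u}\le(\mu_{u\bar u}-1)t_{u\bar u}.\tag{14}$$
Set $\lambda_{\bar u}=0$ when $|\partial C|=1$.

Collecting the coefficients in (7) and (8) over all pieces at $u$,
$$B_{uw}=\Phi_w-\Big(\sum_{v\ne w}\lambda_v\frac{g_{uw}^2}{J_{uv}^2}\Big)s_{uw}s_{uw}'.$$
By (13) and (14), $c_ws_{uw}s_{uw}'\preceq B_{uw}\preceq\Gamma_{uw}^{-1}$. Since $s_{uw}'\beta_{uw}=1$,
$$0<c_w\le\beta_{uw}'B_{uw}\beta_{uw}\le g_{uw}.$$

By (H3), Lemma 5 applies. It gives $\tilde B\succeq0$ with diagonal blocks $B_{uw}$ and $\beta'\tilde B\beta=0$, where $\beta=\operatorname{Cov}(X,Y_u)$. Put $U=\mathbb E[\hat X|Z_u]$. From $\Sigma=\beta\beta'+\Gamma_u$ and (F3),
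$$\tfrac1N\mathbb E[UU']=\beta\beta'+\Delta_u+o(1).$$
The left side is positive semidefinite, so
$$\sum_w\operatorname{tr}(B_{uw}\Delta_{uw})=\operatorname{tr}\big(\tilde B(\beta\beta'+\Delta_u)\big)\ge-o(1).$$
Inequality (9) now gives $\sum_{u\in A}R_u\ge f(A)$. ∎

## Appendix D: Proof of Theorem 2 and Corollary 1

Take $q_{uv}=t_{uv}$, $p_{uv}=2t_{uv}$ and $\mu_{uw}=2$. Then (H1) follows from Lemma 2.

For adjacent hidden nodes, (1) and $g_{uv}\le J_{uv}/b_u$ give
$$\frac7{J_{uv}}\le\frac{\rho_{uv}^2}{g_{uv}}=\frac1{t_{uv}}+\frac1{J_{vu}}.$$
The same holds with $u,v$ exchanged. Using the orientation with the smaller $J$, we find that $J_{uv}$ and $J_{vu}$ are both at least $6t_{uv}$. The row sums of $\gamma_{vw}=6t_{uv}g_{uw}/J_{uv}^2$ are therefore at most one.

By (1) again,
$$t_{uv}=\frac{g_{uv}}{\rho_{uv}^2}\Big(1+\frac{t_{uv}}{J_{vu}}\Big)\le\frac{b_ug_{uv}}6.$$
Put $b=b_u>7$ and $\pi_w=g_{uw}/\sum_zg_{uz}$, so that $\pi_w\le1/(b+1)$. The sum of column $w$ is at most
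$$b\,\pi_w\sum_{v\ne w}\frac{\pi_v}{(1-\pi_v)^2}\le\frac{(b+1)^2}{b}\,\pi_w(1-\pi_w)\le1.$$
This proves (H2).

The column bound also gives $c_w\ge g_{uw}/2-g_{uw}/6=g_{uw}/3$. Let $g^*=\max_wg_{uw}$. Every $J_{uw}$ is at least $bg^*$, so
$$\sum_{z\ne w}\sqrt{c_z}\ge\frac{J_{uw}}{\sqrt{3g^*}}\ge\sqrt{g^*}.$$
This proves (H3), and Theorem 2 follows from Lemma 1.

For Corollary 1, put $t=1/(1-\rho^2)$. Induction on the size of a branch, using (1), gives
$$t(\rho^2-1/k)\le g_{uw}\le t\rho^2.$$
Hence $b_u\rho^2\ge k\rho^2-1\ge7$. ∎

## Appendix E: Proof of Theorem 3

Root the tree at a hidden node, and let $k_u$ be the number of children of $u$. Then $k_u\ge2$, and $k_u\ge3$ at the root. For small $r>0$, put $\kappa_u=r^{-1-\operatorname{depth}(u)}$ and $\epsilon=r^{2/3}$. All limits below are as $r\to0$, with the shape fixed.

Choose the correlations so that $g_{uw}=\kappa_u$ for every child $w$ of $u$. For a leaf, this means $t_{uw}=\kappa_u+1$. For a hidden child $v$, we have $J_{vu}=k_v\kappa_u/r$, and (1) requires
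$$t_{uv}=\frac{\kappa_u+1}{1-r/k_v}=\kappa_u(1+O(r)).$$
Since $J_{uv}\ge\kappa_u$, equation (1) also gives $r\kappa_v/3\le g_{vu}\le2r\kappa_v$ for small $r$.

For a parent $u$ and hidden child $v$, set
$$q_{uv}=\epsilon t_{uv},\qquad p_{uv}=t_{uv}/2,\qquad q_{vu}=(1+1/\epsilon)t_{uv},\qquad p_{vu}=2q_{vu}.$$
Let $\mu_{uw}=1+\epsilon$ when $w$ is a child of $u$, and $\mu_{uw}=4$ when $w$ is its parent.

*Condition (H1).* In a piece, only the top node can be a boundary node $z$ for which $\bar z$ is a child. Split a vector as $x=x_0+x_1$, where $x_0$ is its part on that node, if there is one. Let $\|x\|^2=x'[t]_Cx$. Since $E_C$ has zero diagonal, Lemma 2 gives
$$|x'E_Cx|\le2\|x_0\|\|x_1\|+\|x_1\|^2\le\epsilon\|x_0\|^2+(1+1/\epsilon)\|x_1\|^2=x'[q]_Cx.$$
For $\epsilon\le1/6$, the ratio $t/(p-q)$ is at most $3$ at the top node and at most $\epsilon$ at the others. Thus (H1) holds, whatever the correlations are.

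*Condition (H2).* For a hidden child $v$ of $u$, we have $p_{uv}+q_{uv}=(\frac12+o(1))\kappa_u$ and $J_{uv}=(k_u-1+o(1))\kappa_u$. For the parent $v$, we have $p_{uv}+q_{uv}=O(r^{1/3})\kappa_u$ and $J_{uv}=k_u\kappa_u$. So $\gamma_{vw}\to1/(2(k_u-1)^2)$ when $v,w$ are distinct children, and $\gamma_{vw}\to0$ otherwise. All row and column sums are at most $\frac12+o(1)$.

*Condition (H3).* For a child $w$, we have $c_w=\kappa_u(1-O(r^{2/3}))$. For the parent $w$, we have $c_w\ge g_{uw}/5\ge r\kappa_u/15$ when $r$ is small. The only inequality that needs attention is for a child when $k_u=2$. It holds because
$$1<1-O(r^{2/3})+\sqrt{r/15}.$$

Fix a sufficiently small $r$, and keep $p$ and $q$ as the stated multiples of $t$. The inequalities in (H2) and (H3) are strict and continuous in the correlations. They therefore hold on an open neighborhood, where Lemma 1 applies. ∎

## Appendix F: Proof of Theorem 4

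We add a common layer, in the spirit of Zhang and Berger [19]. Write $\rho=\rho_{uv}$, $t=t_{uv}$ and $Y_e=(Y_u,Y_v)'$. Let $\Sigma_e=\operatorname{Cov}(Y_e)$ and $\Pi=\operatorname{Cov}(Y_e|X)$. Then
$$\Pi^{-1}=tI+\begin{pmatrix}J_{uv}&-\rho t\\-\rho t&J_{vu}\end{pmatrix}.$$
By hypothesis the last matrix has a negative eigenvalue. Hence some unit vector $a$ satisfies $a'\Pi a>1-\rho^2$.

Let $U=\sqrt\tau\,a'Y_e+G$, with $G$ standard Gaussian and $\tau>0$ small. Conditioning on $U$ shifts the mean of $(X,Y)$ linearly, and adds $\tau aa'$ to the block of its precision matrix on $\{u,v\}$. After centering and rescaling, the conditional law is therefore a Gaussian tree of the same shape.

Synthesize this centered tree by Theorem 1, at a corner whose ordering begins with $u,v$. Independently, let the root pick a codeword for $U$ from a soft covering codebook of rate just above $I(U;X)$ [3]. Append its index to every message, and let each leaf add the corresponding conditional mean. The error tends to zero, so $\mathcal R$ contains a point with
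$$R_u+R_v=\phi(\tau):=2I(U;X)+h(Y_u|U)+h(Y_v|U)-h(Y_e|X,U).$$

Here $\phi(0)=f(\{u,v\})$. Differentiating the Gaussian entropies and using $2\Sigma_e-\Sigma_e^2=(1-\rho^2)I$,
$$\frac{d\phi}{d\tau}(0)=a'(\Sigma_e-\Pi)a-\tfrac12a'\Sigma_e^2a+\tfrac12a'\Pi a=\tfrac12\big(1-\rho^2-a'\Pi a\big)<0.$$
Thus $\phi(\tau)<f(\{u,v\})$ for small $\tau>0$. ∎
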